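\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\F}{\mathbb{F}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defn}[thm]{Definition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newenvironment{pf}[1][Proof]{\par\smallskip\noindent\textit{#1:}\ }{\hfill$\Box$\par\smallskip}
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the List-Decodability of Random Self-Orthogonal Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jin-Xing-Zhang \cite{JXZ} proved the following theorem. For a fixed prime power $q$, a fixed $\delta\in(0,1-1/q)$ with $1-H_q(\delta)\le 1/2$, small $\eps>0$ and large $n$, a random Euclidean self-orthogonal code in $\F_q^n$ of rate $1-H_q(\delta)-\eps$ is $(\delta,O(1/\eps))$-list-decodable with probability at least $1-q^{-n}$. Their proof relies on the span lemma of Guruswami-H{\aa}stad-Kopparty, and through it on a Ramsey-type argument. We give a short proof of the same theorem from first principles. The main step is a greedy choice of a basis of the list, analysed by counting the cosets of the current span that meet the list. Together with Witt's extension theorem, the argument also gives the second main theorem of \cite{JXZ}, on random symplectic self-orthogonal codes.
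\end{abstract}

\section{Introduction}

List decoding goes back to Elias \cite{El} and Wozencraft \cite{Wo}. A list decoder reports all codewords within a prescribed distance of the received word. Its output is useful only when it is short, so one looks for codes of high rate that have few codewords in every Hamming ball of that radius. This paper concerns random codes that are contained in their duals.

\subsection{The Gilbert-Varshamov bound}

For an integer $q\ge2$, let
\[H_q(x)=x\log_q(q-1)-x\log_qx-(1-x)\log_q(1-x).\]
The classical Gilbert-Varshamov rate at relative distance $\delta$ is $1-H_q(\delta)$. The quantum one is
\begin{equation}\label{eq:qgv}
1-2H_{q^2}(\delta)=1-H_q(\delta)-\delta\log_q(q+1).
\end{equation}
At any fixed higher rate, decoding from a fraction $\delta$ of errors requires exponentially long lists in the respective setting (see \cite{JXZ}). We write $\eps$ for the gap between this limit and the rate of the code.

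\subsection{Status of list decoding random codes}

Unstructured random codes have list size $O(1/\eps)$ \cite{El91}. For random linear codes, Zyablov-Pinsker \cite{ZP} showed that a list has dimension $O(1/\eps)$, and hence size $q^{O(1/\eps)}$. For $q=2$, a potential function of Guruswami-H{\aa}stad-Sudan-Zuckerman \cite{GHSZ} gives linear codes with list size $O(1/\eps)$, and Li-Wootters \cite{LW} made that method work with high probability.

Guruswami-H{\aa}stad-Kopparty \cite{GHK} obtained list size $O(1/\eps)$ over every fixed field. Their \emph{span lemma} says that the span of $t$ random points of a ball centred at the origin very rarely contains more than $O(t)$ points of the ball. Its proof has two parts. One is an estimate for the sum of two random points of the ball. The other is a Ramsey-type theorem, based on the Sauer-Shelah lemma, which finds a long ``$2$-increasing chain'' in a translate of any large set of coefficient vectors. Doron-Mosheiff-Resch-Ribeiro \cite{DMRR} adapted this scheme to list recovery, and Guruswami-Li-Singhal \cite{GLS} used the span lemma for average-radius list decoding.

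Recently, Yuan-Zhu \cite{YZ} and Silas \cite{Si} found the sharp list size $H_q(\delta)/\eps+O(1)$ for random linear codes. The proof of this bound in \cite{YZ} again invokes the span lemma. As reported there, Kumar-Mon \cite{KM} obtained the bound $O(qH_q(\delta)/\eps)$ by the polynomial method. Yuan-Zhu combine that method with a threshold theorem of Rossman to treat average-radius list decoding.

For self-orthogonal codes, list size $O(1/\eps)$ with failure probability $q^{-n}$ is due to Jin-Xing-Zhang \cite{JXZ}. They quote the span lemma. In the Euclidean case they combine it with an enumeration of the codes that have a self-orthogonal subcode of codimension one, with separate formulas for even and odd $q$.

\subsection{Motivation}

Self-orthogonal codes are the classical objects behind quantum stabilizer codes \cite{CRSS}, so it is worth having a proof of their list-decodability that can be read in full in a few minutes. Bounding the dimension of a list is easy. The difficulty is to bound its size linearly in its dimension, and we look for a direct reason why such a bound holds.

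\subsection{Our work and techniques}

We reprove both main theorems of \cite{JXZ}, for the same fields, radii and rates, with list size $O(1/\eps)$ and failure probability at most $q^{-n}$. The Euclidean proof quotes no result beyond linear algebra and the inequality of arithmetic and geometric means. We do not try to optimize the constant in $O(1/\eps)$, which depends on $q$ and $\delta$ and is far larger than the sharp constant for random linear codes.

The main step is Lemma \ref{lem:greedy}. Translate a list into the ball $B$ centred at the origin and build a basis of it greedily. Let $V$ be the span of the vectors chosen so far. If two list vectors, independent modulo $V$, have a combination with nonzero coefficients in $B+V$, we take both. This divides the size of the list modulo $V$ by at most $q^2$. If there is no such pair, we take any one new vector, and the size drops by at most $q-1$. Pairs of the first kind are exponentially rare, so in a random code only $O(1)$ steps take a pair. There are $O(1/\eps)$ steps in all, and hence the list has size $O(1/\eps)$.

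Since the basis is chosen to suit the list, no coefficient vectors appear and no Ramsey-type theorem is needed. The two remaining ingredients are also short. The two-point estimate follows from one use of the inequality of means. Self-orthogonality enters only through a crude count of ordered bases, in which we can afford to lose a factor $q^3$ for each basis vector.

Several ideas are borrowed. The union bound over independent vectors is from \cite{ZP}. The two-point estimate, and the plan of applying it to a bounded number of successive pairs, are from \cite{GHK}. Yuan-Zhu \cite{YZ} also work inside a coset, and change basis to put several constraints in triangular form. Counting the points lost in a quotient is a familiar device in the theory of dense matroids (see, e.g., \cite{GW}). Building a self-orthogonal code one vector at a time follows \cite{JXZ}. Our contribution is to replace the span lemma by the greedy argument, and to shorten the other two steps.

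\subsection{Organization}

Section II treats Euclidean self-orthogonal codes. After the preliminaries in Subsections II.A--II.C, we state Main Theorem I and three lemmas in Subsection II.D. The theorem is deduced in Subsection II.E, and the lemmas are proved in Subsection II.F. Section III proves Main Theorem II, the symplectic case.

\section{List decoding of Euclidean self-orthogonal codes}

\subsection{Euclidean self-orthogonal codes}

Throughout, $q$ is a prime power, and spans, dimensions and linear independence are taken over $\F_q$. An $[n,k]$ code is a $k$-dimensional subspace of $\F_q^n$. Put $\langle\bu,\bv\rangle=\sum_iu_iv_i$, and let $W^{\perp_E}$ be the dual of a subspace $W$ under this product. We call $W$ \emph{self-orthogonal} if $W\subseteq W^{\perp_E}$, and we call a vector $\bu$ self-orthogonal if $\langle\bu,\bu\rangle=0$.

\subsection{Self-orthogonal vectors}

In place of exact formulas for the zeros of quadratic forms, we use the following rough bound.

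\begin{lemma}\label{lem:ext}
Let $W\subseteq\F_q^n$ be self-orthogonal of dimension $i$, where $2i\le n-3$. The number of self-orthogonal vectors in $W^{\perp_E}\setminus W$ lies between $q^{n-i-3}$ and $q^{n-i}$.
\end{lemma}

\begin{pf}
The upper bound is $|W^{\perp_E}|$. For the lower bound, let $A$ be maximal among the subspaces of $W^{\perp_E}$ that have no nonzero self-orthogonal vector.

We recall why $\dim A\le2$. For even $q$, self-orthogonality of $\bu$ is the linear condition $u_1+\dots+u_n=0$. For odd $q$, if $\dim A\ge 3$, choose pairwise orthogonal nonzero $\be_1,\be_2,\be_3\in A$ and put $a_l=\langle\be_l,\be_l\rangle\ne0$. Each of $a_1x^2$ and $-a_2y^2-a_3$ takes $(q+1)/2$ values on $\F_q$, so they have a common value. Then $x\be_1+y\be_2+\be_3$ is nonzero and self-orthogonal, a contradiction.

For $\bu\in W^{\perp_E}\setminus A$, maximality gives a self-orthogonal vector in $(A+\F_q\bu)\setminus A$, and a multiple of it lies in $\bu+A$. Also $\bo\in A$. Thus every coset of $A$ in $W^{\perp_E}$ contains a self-orthogonal vector. This gives at least $q^{n-i-2}$ such vectors, and at most $q^i\le q^{n-i-3}$ of them lie in $W$.
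\end{pf}

\subsection{Construction of random Euclidean self-orthogonal codes}

Fix $k<n/2$. A \emph{frame} is an ordered basis of a self-orthogonal $[n,k]$ code. Frames are built by repeatedly appending a self-orthogonal vector of $W^{\perp_E}\setminus W$, where $W$ is the span of the earlier vectors. Lemma \ref{lem:ext} applies at each step, since $2(k-1)\le n-3$.

Two models of a random self-orthogonal code appear in \cite{JXZ}. In the first, the code is uniform among all self-orthogonal $[n,k]$ codes. Equivalently, it is the span of a uniform frame, because all these codes have equally many ordered bases. In the second, it is the span of a frame built by making a uniform choice at each step. By Lemma \ref{lem:ext}, in both models each particular frame has probability at most
\begin{equation}\label{eq:frame}
q^{3k}\prod_{i=0}^{k-1}q^{-(n-i)}.
\end{equation}
We use nothing else about the distribution, so ``random'' may be read in either sense.

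\subsection{List decoding random Euclidean self-orthogonal codes}

\begin{defn}
{\rm A code of length $n$ is \emph{$(\delta,L)$-list-decodable} if no Hamming ball of radius $\delta n$ contains more than $L$ codewords.}
\end{defn}

\begin{thm}[Main Theorem I of \cite{JXZ}]\label{thm:I}
Let $q$ be a prime power and let $\delta\in(0,1-1/q)$ satisfy $1-H_q(\delta)\le1/2$. There is a constant $M$, depending only on $q$ and $\delta$, with the following property. If $\eps>0$, $n\ge3\lceil5/\eps\rceil^2$ and
\[0\le k\le(1-H_q(\delta)-\eps)n,\]
then a random Euclidean self-orthogonal $[n,k]$ code over $\F_q$ is $(\delta,M/\eps)$-list-decodable with probability at least $1-q^{-n}$.
\end{thm}

So that the argument can be reused in Section III, we work over the alphabet $\Sigma=\F_q^m$. The present theorem needs only $m=1$. Fix $\delta\in(0,1-q^{-m})$, put $h=mH_{q^m}(\delta)$, and let $B\subseteq\Sigma^n$ be the set of words with at most $\delta n$ nonzero symbols. By translation, a subspace of $\Sigma^n$ is $(\delta,L)$-list-decodable exactly when each of its cosets has at most $L$ points in $B$.

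\begin{defn}
{\rm A pair $(\bx,\by)\in B^2$ is \emph{linked over} a subspace $V$ if $a\bx+\by\in B+V$ for some nonzero $a\in\F_q$. An \emph{$(r,j)$-chain} is a sequence of $r$ linearly independent vectors of $B$, cut into consecutive blocks, of which $j$ are pairs and the rest are single vectors, such that each pair is linked over the span of the blocks before it.}
\end{defn}

The first lemma says that a large set contains a chain that is long or has many pairs.

\begin{lemma}\label{lem:greedy}
Every set $S\subseteq B$ contains an $(r,j)$-chain, for some $r,j\ge0$, such that
\[|S|\le q^{2j}\bigl(1+(q-1)r\bigr).\]
\end{lemma}

The second consists of the usual volume bound and a counting form of the two-point estimate of \cite{GHK}. It shows that linked pairs are rare.

\begin{lemma}\label{lem:two}
We have $|B|\le q^{hn}$. Moreover, there is $c>0$, depending only on $q,m,\delta$, such that for all $n$ and all $\bz\in\Sigma^n$,
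\[|\{(\bx,\by)\in B^2:\ \bx+\by+\bz\in B\}|\le q^{(2h-c)n}.\]
\end{lemma}

The third is the only one that involves self-orthogonality.

\begin{lemma}\label{lem:cont}
Let $C$ be a random Euclidean self-orthogonal $[n,k]$ code with $k<n/2$. For linearly independent $\bv_1,\dots,\bv_t\in\F_q^n$,
\[\Pr[\bv_1,\dots,\bv_t\in C]\le q^{3k+t^2-(n-k)t}.\]
\end{lemma}

\subsection{Proof of Theorem \ref{thm:I}}

Lemmas \ref{lem:greedy} and \ref{lem:two} yield a criterion that applies to any random subspace. Put $M=5q^{1+10/c}$.

\begin{prop}\label{prop}
Let $0<\eps\le1-h$ and $n\ge3\lceil5/\eps\rceil^2$. Let $D$ be a random subspace of $\Sigma^n$ such that
\begin{equation}\label{eq:hyp}
\Pr[\bv_1,\dots,\bv_t\in D]\le q^{2n+t^2-(h+\eps)nt}
\end{equation}
for all $t$ and all linearly independent $\bv_1,\dots,\bv_t$. Then $D$ is $(\delta,M/\eps)$-list-decodable with probability at least $1-q^{-n}$.
\end{prop}

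\begin{pf}
Put $s=\lceil5/\eps\rceil$. Call an $(r,j)$-chain \emph{bad} if $r\le s$ and $\eps r+cj\ge5$.

Suppose first that no coset of $D$ contains a bad chain. Let $S$ be the intersection of a coset with $B$, and take the $(r,j)$-chain given by Lemma \ref{lem:greedy}. We have $r<s$, since otherwise its first $s$ vectors, viewed as single blocks, would form a bad chain. Thus $r<5/\eps$. As the chain itself is not bad, also $j<5/c$. Therefore
\[|S|\le q^{10/c}\bigl(1+5(q-1)/\eps\bigr)\le M/\eps.\]

It remains to bound the probability that some coset contains a bad chain. There are at most $2^s$ possible sequences of block lengths. Fix one, with parameters $(r,j)$, and choose the blocks in order. A single vector can be chosen in at most $q^{hn}$ ways. If $(\bx,\by)$ is linked over the span $V$ of the earlier blocks, then $a\bx+\by+\bz\in B$ for some $a\ne0$ and $\bz\in V$. Since $\dim V\le s-2$, there are at most $q^s$ choices of $(a,\bz)$. Multiplication by $a$ permutes $B$, so by Lemma \ref{lem:two} each choice allows at most $q^{(2h-c)n}$ pairs. Hence the number of chains with these block lengths is at most
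\begin{equation}\label{eq:count}
q^{s^2+(hr-cj)n}.
\end{equation}

If a chain $\bx_1,\dots,\bx_r$ lies in one coset of $D$, then $D$ contains the $r-1$ independent vectors $\bx_2-\bx_1,\dots,\bx_r-\bx_1$. By (\ref{eq:hyp}) and $h+\eps\le1$, this has probability at most
\begin{equation}\label{eq:prob}
q^{2n+s^2-(h+\eps)(r-1)n}\le q^{s^2+(3-hr-\eps r)n}.
\end{equation}
The product of (\ref{eq:count}) and (\ref{eq:prob}) is $q^{2s^2+(3-\eps r-cj)n}\le q^{2s^2-2n}$. So the probability that some coset contains a bad chain is at most $2^sq^{2s^2-2n}\le q^{3s^2-2n}\le q^{-n}$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:I}]
Take $m=1$, so that $h=H_q(\delta)$. The hypotheses give $\eps\le1-h$, $k<n/2$ and $n-k\ge(h+\eps)n$. Since $3k\le2n$, Lemma \ref{lem:cont} shows that the code satisfies (\ref{eq:hyp}), and Proposition \ref{prop} applies.
\end{pf}

\subsection{Proofs of Lemmas \ref{lem:greedy}, \ref{lem:two} and \ref{lem:cont}}

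\begin{pf}[Proof of Lemma \ref{lem:greedy}]
For a subspace $V$, let $N(V)$ be the number of cosets of $V$ that meet $S$. We grow an $(r,j)$-chain in $S$ whose span $V$ satisfies
\begin{equation}\label{eq:inv}
|S|\le q^{2j}\bigl(N(V)+(q-1)r\bigr).
\end{equation}
The empty chain satisfies this with equality. While $S\not\subseteq V$, we append a block as follows, and write $V'$ for the new span.

{\it Case 1}: Some $\bx,\by\in S$ are linearly independent modulo $V$ and form a linked pair over $V$. Append this pair. Each coset of $V'$ consists of $q^2$ cosets of $V$, so $N(V)\le q^2N(V')$. Since $j$ grows by one, (\ref{eq:inv}) is preserved.

{\it Case 2}: There is no such pair. Append any $\bx\in S\setminus V$. Suppose that $\by,\bw\in S\setminus V'$ lie in the same coset of $V'$, say $\bw\in a\bx+\by+V$. The vectors $\bx,\by$ are independent modulo $V$, and they would be linked over $V$ if $a\neq0$. So $a=0$, and $\by,\bw$ already lie in the same coset of $V$. Thus the only cosets counted by $N(V)$ that can merge are those inside $V'$, and there are at most $q$ of these. Hence $N(V)\le N(V')+q-1$. Since $r$ grows by one, (\ref{eq:inv}) is preserved.

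The process ends with $S\subseteq V$, and then $N(V)\le1$.
\end{pf}

\begin{pf}[Proof of Lemma \ref{lem:two}]
Let $\mu$ be the probability distribution on $\Sigma$ with $\mu(0)=1-\delta$ and $\mu(x)=\delta/(q^m-1)$ for $x\ne0$. For a word $\bx$, put $\mu(\bx)=\prod_i\mu(x_i)$. Since $\delta<1-q^{-m}$, we have $\mu(0)>\mu(x)$ for $x\ne0$. Hence every $\bx\in B$ satisfies
\[\mu(\bx)\ge\Bigl(\frac{\delta}{q^m-1}\Bigr)^{\delta n}(1-\delta)^{(1-\delta)n}=q^{-hn},\]
and so $|B|\le q^{hn}$.

For $z\in\Sigma$, define
\[f(z)=\sum_{x,y\in\Sigma}\bigl(\mu(x)\mu(y)\mu(x+y+z)\bigr)^{2/3}.\]
For positive reals, the inequality of means gives $(\alpha\beta\gamma)^{2/3}\le(\alpha\beta+\beta\gamma+\gamma\alpha)/3$, with equality only if $\alpha=\beta=\gamma$. Apply it to each term of $f(z)$. Each of the three products sums to $1$, because any two of $x$, $y$, $x+y+z$ run once through $\Sigma^2$. The inequality is strict when $x=0\ne y$. Thus $f(z)<1$, and we define $c>0$ by $q^{-c}=\max_zf(z)$. Then
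\[\sum_{\bx,\by\in\Sigma^n}\bigl(\mu(\bx)\mu(\by)\mu(\bx+\by+\bz)\bigr)^{2/3}=\prod_{i=1}^nf(z_i)\le q^{-cn}.\]
Every pair counted in the lemma contributes at least $q^{-2hn}$ to the left side, and the bound follows.
\end{pf}

\begin{pf}[Proof of Lemma \ref{lem:cont}]
We may assume that some self-orthogonal $[n,k]$ code contains $\bv_1,\dots,\bv_t$. By Lemma \ref{lem:ext}, at most $\prod_{i=t}^{k-1}q^{n-i}$ frames begin with these vectors. An $[n,k]$ code has at most $q^{kt}$ independent $t$-tuples, and each of them begins equally many of its ordered bases. Hence at most $q^{kt}\prod_{i=t}^{k-1}q^{n-i}$ frames have $\bv_1,\dots,\bv_t$ in their span. Multiplying by (\ref{eq:frame}), we bound the probability by
\[q^{3k+kt}\prod_{i=0}^{t-1}q^{-(n-i)}\le q^{3k+t^2-(n-k)t},\]
as required.
\end{pf}

\section{List decoding of symplectic self-orthogonal codes}

\subsection{Symplectic self-orthogonal codes}

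The symplectic product of $(\bu|\bv),(\bu'|\bv')\in\F_q^{2n}$ is $\langle\bu,\bv'\rangle-\langle\bu',\bv\rangle$. Let $C^{\perp_S}$ be the dual of $C$ under this product. A $[2n,k]$ code $C$ is \emph{symplectic self-orthogonal} if $C\subseteq C^{\perp_S}$. Its rate is taken to be $(n-k)/n$, the rate of the associated quantum code. A random code of this kind is a uniformly chosen one. Choosing basis vectors one at a time gives the same distribution, since after $i$ vectors there are always exactly $q^{2n-i}-q^i$ choices.

We identify $\F_q^{2n}$ with $\Sigma^n$, where $\Sigma=\F_q^2$, by grouping $u_i$ with $v_i$. Symplectic distance then becomes Hamming distance over $\Sigma$. Following \cite{JXZ}, we call $C$ $(\delta,L)$-list-decodable when its dual $C^{\perp_S}\subseteq\Sigma^n$ has that property.

\subsection{List decoding random symplectic self-orthogonal codes}

\begin{thm}[Main Theorem II of \cite{JXZ}]\label{thm:II}
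Let $q$ be a prime power and let $\delta\in(0,1/2)$. There is a constant $M$, depending only on $q$ and $\delta$, with the following property. If $\eps>0$, $n\ge3\lceil5/\eps\rceil^2$ and
\[0\le\frac{n-k}{n}\le1-H_q(\delta)-\delta\log_q(q+1)-\eps,\]
then a random symplectic self-orthogonal $[2n,k]$ code over $\F_q$ is $(\delta,M/\eps)$-list-decodable with probability at least $1-q^{-n}$.
\end{thm}

Only Lemma \ref{lem:cont} has to be replaced. We use Witt's extension theorem \cite[Theorem 3.9]{Ar} in the following form, which holds in every characteristic. If two linearly independent $t$-tuples in $\F_q^{2n}$ have the same pairwise symplectic products, then some linear bijection of $\F_q^{2n}$ preserving the symplectic product maps one tuple to the other.

\begin{lemma}\label{lem:symp}
Let $C$ be a random symplectic self-orthogonal $[2n,k]$ code with $k\le n$. For linearly independent $\bv_1,\dots,\bv_t\in\F_q^{2n}$,
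\[\Pr[\bv_1,\dots,\bv_t\in C^{\perp_S}]\le q^{t^2-kt}.\]
\end{lemma}

\begin{pf}
The bound is trivial for $t\ge k$, so assume $t<k$. Let $T$ be the set of independent $t$-tuples with the same pairwise products as $\bv_1,\dots,\bv_t$. Build such a tuple one vector at a time. After $i$ vectors, the next must satisfy $i$ independent linear equations and avoid their span. This leaves at least $q^{2n-i}-q^i\ge q^{2n-i-1}$ choices, so $|T|\ge q^{2nt-t^2}$.

The distribution of $C$ is invariant under linear bijections preserving the product. By Witt's theorem, all tuples of $T$ therefore lie in $C^{\perp_S}$ with the same probability $p$. The expected number that do so is $p|T|$, and this is at most $|C^{\perp_S}|^t=q^{(2n-k)t}$. Hence $p\le q^{t^2-kt}$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:II}]
Take $m=2$. Then $\delta<1-q^{-2}$, and $h=H_q(\delta)+\delta\log_q(q+1)$ by (\ref{eq:qgv}). The hypothesis on $k$ reads $(h+\eps)n\le k\le n$, so in particular $\eps\le1-h$. By Lemma \ref{lem:symp}, the subspace $D=C^{\perp_S}$ satisfies (\ref{eq:hyp}), and Proposition \ref{prop} applies.
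\end{pf}

\end{document}
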